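# The cost of an unknown scale in estimating the order of a translation mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of at most $r$ translates of a known self-decomposable law $G$ with a common unknown scale. Dacunha-Castelle and Gassiat (1997) estimated the order and the scale in this model, without rates. We find the optimal rates for fixed $r\ge2$, when the scale lies in a compact interval and the locations in a large enough one. The upper bounds hold for every non-degenerate self-decomposable $G$, and the lower bounds under a smoothness condition. Among such smooth kernels, the Gaussian law is the only one for which the unknown scale changes the order of the gap needed to count the populations, from $n^{-1/(4r-4)}$ to $n^{-1/(4r)}$. Combinations of fewer than $r$ Dickman variables are the only ones for which it changes the smallest detectable weight, from $n^{-1/2}$ to $n^{-1/4}$. The scale itself has minimax rate $n^{-1/(2N)}$. The integer $N$ equals 1 if the Lévy process driving $G$ has infinitely many jump sizes, and is otherwise computed from the sumsets of these sizes. When there are finitely many sizes and $G$ has a Gaussian component, $N$ grows like $r^{1/(d+1)}$, where $d$ is the rank of the sizes over the rationals.

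*Keywords:* Dickman law; minimax lower bound; mixture models; order estimation; self-decomposability; sumsets; Toeplitz matrix

## 1. Introduction

When the scale of a mixture is unknown, a few wide populations can imitate many narrow ones. How well they can do so depends on the shape of the populations.

Let $G$ be the known law of a real variable $Y$, and let $G_\sigma$ be the law of $\sigma Y$. We observe independent variables $X_1,\dots,X_n$ with law
$$Q=\mu*G_\sigma,\qquad \mu=\sum_i\pi_i\delta_{u_i},$$
where $\mu$ and $\sigma$ are unknown. The number of atoms of $\mu$ is the order of the mixture.

Dacunha-Castelle and Gassiat (1997, Section 3.4) treated this model for $G$ in the class $\mathscr L$ of self-decomposable laws, those for which $G_c$ is a convolution factor of $G$ whenever $0<c<1$. They characterized the order and the scale through Hankel determinants and proposed consistent estimators. We determine how far consistency can be improved. For orders at most $r$, compact parameter sets, and kernels satisfying the smoothness assumption (R) of Section 2, we prove the following.

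(1) The Gaussian law is the only kernel for which the unknown scale changes the exponent of the gap needed to find the order, or of the rate for estimating $\mu$.

(2) For an explicit family of Dickman kernels, and for no others, well separated populations need weights of order $n^{-1/4}$, instead of $n^{-1/2}$, to be counted.

(3) The minimax rate for $\sigma$ is $n^{-1/(2N)}$, with an explicit integer $N$ between 1 and $r$. It depends on the additive relations among the steps of the Lévy density of $G$.

We first recall what is known. With a known scale, Heinrich and Kahn (2018) obtained the minimax rate $n^{-1/(4r-2)}$ for $\mu$ in strongly identifiable families. For Gaussian populations of known variance, Liu and Zhang (2024) showed that the critical gap for the order is $n^{-1/(4r-4)}$. Gassiat and Naulet (2026) found the dependence on the weights, the order and the dimension.

With an unknown scale, Lindsay (1989) estimated the Gaussian variance by a root of a Hankel determinant. Wu and Yang (2020) proved that the Gaussian minimax rates are $n^{-1/(2r)}$ for the variance and $n^{-1/(4r)}$ for $\mu$. Their paper is the closest to ours. The Gaussian case of our Theorem 2 is theirs, and that of Theorem 3(i) follows readily from their work. Our contribution concerns the rest of $\mathscr L$, for which we know of no earlier minimax classification at a given order.

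Ho and Nguyen (2016) related slow rates to differential identities satisfied by the kernel, in models where each population has its own scale. Ishwaran (1996), Butucea and Matias (2005) and Bariletto et al. (2026) studied a common scale when the order is not finite, a setting with different rates.

Two of our tools are borrowed. From Wu and Yang (2020) we take Gauss quadrature as a source of lower bounds, and the comparison of measures by interpolation. From Ma, Wu and Yang (2024) we take the use of the smallest Toeplitz eigenvalue to measure the distance to measures with few atoms.

Section 2 defines $N$ and states the theorems. Section 3 gives examples. Section 4 contains an eigenvalue estimator, a variant of the model, and the cases left open. All longer proofs are in Section 5.

## 2. General results

Throughout, $G\in\mathscr L$ is non-degenerate, with characteristic function $\varphi$, and $r\ge2$ is fixed. We use the following representation (Sato 1999, Theorem 17.5). There is a Lévy process $L$, unique in law, such that $G$ is the law of $\int_0^\infty e^{-u}\,dL_u$. If $\mathrm Ee^{itL_1}=e^{\Psi(t)}$, then
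$$\varphi(t)=\exp\int_0^\infty\Psi(e^{-u}t)\,du.\tag{1}$$

Let $a\ge0$ be the Gaussian variance of $L_1$, let $\rho$ be its Lévy measure, and let $J$ be the support of $\rho$ in $\mathbb R\setminus\{0\}$. The Lévy density of $G$ is $\kappa(x)/|x|$, where $\kappa(x)=\rho((x,\infty))$ for $x>0$ and $\kappa(x)=\rho((-\infty,x))$ for $x<0$. So $J$ is finite exactly when $\kappa$ is a step function with finitely many steps, and $J$ is empty exactly when $G$ is Gaussian. For finite $J$ we write $\theta=\rho(J)$.

**Definition.** If $J$ is infinite, put $N=1$. If $J$ is finite, let $J_k$ be the set of sums of at most $k$ elements of $J$, with repetitions allowed and $J_0=\{0\}$. For $x\in\bigcup_kJ_k$, let $\ell(x)$ be the least $k$ with $x\in J_k$. Let $\ell_+(x)$ be the least length of a non-empty sum equal to $x$. Thus $\ell_+(x)=\ell(x)$ for $x\ne0$, and $\ell_+(0)$ may be infinite. Put $e(x,0)=\ell(x)$ and, for integers $m\ge1$,
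$$e(x,m)=\begin{cases}\ell(x)+m&\text{if }a>0,\\ \ell_+(x)+2m&\text{if }a=0.\end{cases}$$
Then $N=N(r)$ is the least $k$ such that more than $r$ pairs $(x,m)$ satisfy $e(x,m)\le k$.

The meaning is as follows. Multiplying the scale by $e^\varepsilon$ amounts to convolving with a law that has a small cluster of mass near each sum $x$. Replacing that cluster by $m$ atoms leaves an error of order $\varepsilon^{e(x,m)}$. The best allocation of $r$ atoms leaves $\varepsilon^N$.

**Proposition 1.**

(i) *We have $1\le N\le r$, and $N\le r-1$ if $a>0$ and $J\neq\emptyset$.*

(ii) *$N=1$ if and only if $r\le|J|+\mathbf 1_{\{a>0\}}$.*

(iii) *If $J$ is finite and $a>0$, then*
$$N=\min\{k:\ |J_0|+\dots+|J_k|>r\}.$$
*In this case $N\asymp r^{1/(d+1)}$ as $r\to\infty$, where $d$ is the dimension of the span of $J$ over $\mathbb Q$.*

*Proof.* We may take $J$ finite. Only the pair $(0,0)$ has $e=0$, so $N\ge1$. For $N\le r$, use the pairs $(0,m)$, $0\le m\le r$, if $a>0$, and otherwise the pairs $(jx,0)$, $0\le j\le r$, with $x\in J$. For $N\le r-1$, use $(0,m)$, $0\le m<r$, together with $(x,0)$.

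Assertion (ii) and the formula in (iii) follow by counting pairs. Finally $|J_k|\asymp k^d$. Indeed $J_k$ contains $\binom{k+d}{d}$ distinct sums of $d$ independent elements, and it lies in a ball of radius $O(k)$ in the group generated by $J$, which is isomorphic to $\mathbb Z^d$. □

Fix $A>1$ and $B>0$. Let $\mathcal M_p$ be the set of mixtures with $\sigma\in[1,A]$ and at most $p$ atoms, all in $[-B,B]$. For $w,\Delta\in(0,1]$, let $\mathcal M_r(w,\Delta)$ consist of those with exactly $r$ atoms, weights at least $w$ and gaps at least $\Delta$.

We write $\hat\nu(t)=\int e^{ity}d\nu(y)$, denote the Wasserstein distance by $W_1$, and put
$$D(Q,Q')=\Big(\int_0^1|\hat Q(t)-\hat Q'(t)|^2dt\Big)^{1/2}.$$
The first theorem needs no smoothness and no moments.

**Theorem 1.** *There is $c>0$, depending on $G,r,A,B$, such that for all $Q=\mu*G_\sigma$ and $Q'=\mu'*G_{\sigma'}$ in $\mathcal M_r$ the distance $D=D(Q,Q')$ satisfies*

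(i) *$D\ge c|\sigma-\sigma'|^N$;*

(ii) *$D\ge cW_1(\mu,\mu')^{2r}$ if $G$ is Gaussian, and $D\ge cW_1(\mu,\mu')^{2r-1}$ otherwise.*

*If moreover $Q\in\mathcal M_r(w,\Delta)$ and $Q'\in\mathcal M_{r-1}$, then*

(iii) *$D\ge cw^2\Delta^{2r-2}$ if $G$ is not Gaussian;*

(iv) *$D\ge cw\Delta^{4r-4}$ if $a>0$ or $|J|\ge r$.*

Let $Q_n$ be the empirical measure. We estimate $(\mu,\sigma)$ by minimizing $D(Q_n,\cdot)$ over $\mathcal M_r$. For the order we take a level $l(n)\ge n^{-1/2}$ and set
$$\hat r_n=\inf\{p\ge1:\ D(Q_n,\mathcal M_p)\le l(n)\}.$$

For the lower bounds we need smoothness of the density $g$ of $G$. For a set $H\subset\mathbb R$, consider the condition that $g\in C^{2r}(\mathbb R)$ and
$$\sup_{x\in H,\ |x|\le R}\int\frac{g^{(j)}(y-x)^2}{g(y)}\,dy<\infty\qquad\text{for all }R>0,\ 0\le j\le2r,\tag{2}$$
with $0/0=0$.

**Assumption (R).** *If $J$ is finite, then $a>0$ or $\theta>4r+1$. If $J$ is infinite, then (2) holds for $H=[0,\infty)$ or $H=(-\infty,0]$, and $\int y^2g'(y)^2/g(y)\,dy<\infty$.*

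**Theorem 2.** *Assume (R), and let $B$ be large enough, depending on $G$, $r$ and $A$. As $n\to\infty$, with infima over all estimators,*
$$\inf_{\hat\sigma}\sup_{\mathcal M_r}\mathrm E|\hat\sigma-\sigma|\asymp n^{-1/(2N)},$$
$$\inf_{\tilde\mu}\sup_{\mathcal M_r}\mathrm EW_1(\tilde\mu,\mu)\asymp\begin{cases}n^{-1/(4r)}&\text{if }G\text{ is Gaussian},\\ n^{-1/(4r-2)}&\text{otherwise.}\end{cases}$$

For the order we use the risk
$$\mathcal R_n(w,\Delta)=\inf_{\hat r}\Big\{\sup_{\mathcal M_r(w,\Delta)}P(\hat r\ne r)+\sup_{\mathcal M_{r-1}}P(\hat r\ge r)\Big\}.$$
We call $t_n$ a *threshold* for $\Delta$ if $\mathcal R_n\to0$ whenever $\Delta_n/t_n\to\infty$, and $\mathcal R_n\to1$ whenever $\Delta_n/t_n\to0$. Thresholds for $w$ are defined in the same way.

**Theorem 3.** *Under the assumptions of Theorem 2 the following hold.*

(i) *For every small enough fixed $w$, a threshold for $\Delta$ is $n^{-1/(4r)}$ if $G$ is Gaussian, and $n^{-1/(4r-4)}$ otherwise.*

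(ii) *For every small enough fixed $\Delta$, a threshold for $w$ is $n^{-1/4}$ if $a=0$ and $|J|<r$, and $n^{-1/2}$ otherwise.*

**Remarks.**

(a) The upper bounds in Theorems 2 and 3 are attained by the estimators above. They hold without (R) and for every $B$.

(b) Suppose $l(n)\to0$. For every fixed $Q\in\bigcup_p\mathcal M_p$, the proof shows that $\hat r_n$ differs from the order with probability at most $\exp\{-(n^{1/2}l(n)-1)^2/2\}$ for large $n$. So the exponential bound in Theorem 2 of Dacunha-Castelle and Gassiat (1997) has a counterpart for an unknown scale, with no prior bound on the order.

## 3. Examples

### 3.1. Logistic, Student and gamma kernels

If $J$ is finite, then $\varphi$ is entire by (1). Hence $J$ is infinite for every law in $\mathscr L$ that lacks some exponential moment. This covers the logistic, Student, Laplace and gamma laws (see Steutel and van Harn 2004 for their self-decomposability). For all of them $\sigma$ can be estimated at rate $n^{-1/2}$ for each $r$, however close the atoms are.

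The logistic and Student densities satisfy $|g^{(j)}(y-x)|\le C_{j,R}\,g(y)$ for $|x|\le R$ and have finite Fisher information for scale. So (R) holds for every $r$. A gamma law with shape parameter larger than $4r+1$ satisfies (R) with $H=[0,\infty)$.

### 3.2. Gaussian–Dickman kernels

A Dickman variable with parameter $\vartheta$ has characteristic function $\exp\{\vartheta\int_0^1(e^{itu}-1)\,du/u\}$. By (1), $J$ is finite exactly when $G$ is the law of
$$b+(a/2)^{1/2}Z+\sum_{x\in J}xY_x,\tag{3}$$
where $b\in\mathbb R$, $Z$ is standard normal, $Y_x$ is Dickman with parameter $\rho\{x\}$, and all these variables are independent.

If $a>0$, then (R) holds for every $r$, and Proposition 1 gives the following values.

| $J$ | Size of $J_k$ | $N(r)$ | Minimax rate for $\sigma$ when $r=9$ |
|---|---|---|---|
| $\emptyset$ | $1$ | $r$ | $n^{-1/18}$ |
| $\{1,2\}$ | $2k+1$ | $\lfloor\sqrt r\rfloor$ | $n^{-1/6}$ |
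| $\{1,\sqrt2\}$ | $\binom{k+2}2$ | $\min\{k:\binom{k+3}3>r\}$ | $n^{-1/4}$ |

The last row is unchanged if $\sqrt2$ is replaced by any irrational number, however close to 2.

### 3.3. Dickman kernels

Let $G$ be the Dickman law with parameter $\theta>4r+1$, so that $a=0$ and $J=\{1\}$. There are $1+\lfloor(k+1)^2/4\rfloor$ pairs with $e\le k$. Hence
$$N=\lceil2\sqrt r\,\rceil-1.$$

The proof of Theorem 3 shows that the single population $G_{e^\varepsilon}$ and the mixture
$$(1-\theta\varepsilon)\,G+\theta\varepsilon\,(\delta_1*G)$$
are at Hellinger distance $O(\varepsilon^2)$. So a second population at distance 1 cannot be detected if its weight is $o(n^{-1/4})$.

## 4. Further considerations

### 4.1. An eigenvalue estimator of the scale

The rate $n^{-1/(2N)}$ can be reached by a one-dimensional search, with no bound on the locations. The following estimator is a Toeplitz version of Lindsay's. For $\tau>0$, let $\Lambda_n(s)$ be the smallest eigenvalue of the Hermitian matrix
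$$\left(\frac{\hat Q_n((j-k)\tau)}{\varphi((j-k)\tau s)}\right)_{0\le j,k\le r}.$$
Let $\tilde\sigma_n$ minimize $|\Lambda_n|$ on $[1,A]$.

**Proposition 2.** *There are $\tau$ and $C$, depending only on $G,r,A$, such that $\mathrm E|\tilde\sigma_n-\sigma|\le Cn^{-1/(2N)}$ for all $\sigma\in[1,A]$ and all $\mu$ with at most $r$ atoms in $\mathbb R$. Assumption (R) is not needed.*

### 4.2. Additive noise of unknown level

Dacunha-Castelle and Gassiat also mention the model $Q=\mu*\Gamma*G_\sigma$, where the populations have a known law $\Gamma$ and $G_\sigma$ is noise. If $\Gamma$ is a non-degenerate Gaussian law and $J$ is finite, Theorems 1–3 hold for this model with no condition on $\theta$.

Indeed, $|\hat\Gamma|$ is bounded below on $[0,1]$, so the upper bounds are unchanged. In the lower bounds, $g$ is replaced by the density of $\Gamma*G$, which satisfies (2) with $H=\mathbb R$ by the first step of the proof of Lemma 4. For Dickman noise with any parameter, therefore, $N=\lceil2\sqrt r\rceil-1$ gives the exact rate for all $r\geq 2$.

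### 4.3. Cases left open

We have not determined the minimax rates when (R) fails. This includes the Laplace kernel, and a fixed kernel (3) with $a=0$ once $4r+1\ge\theta$. Our upper bounds remain valid there, but singularities of $g$ may allow faster rates. We also do not track the dependence of the constants on $r$.

## 5. Proofs

The positive constants $c,C$ depend only on $G,r,A,B$ and may change from line to line.

### 5.1. Preliminaries

Let $V_\varepsilon$ denote both the variable $\int_0^\varepsilon e^u\,dL_u$ and its law. By (1),
$$\hat V_\varepsilon(t)=\exp\int_0^\varepsilon\Psi(e^ut)\,du=\frac{\varphi(e^\varepsilon t)}{\varphi(t)}.$$
For $1\le\sigma\le\sigma'\le A$, put $\varepsilon=\log(\sigma'/\sigma)$ and let $V_{\sigma,\sigma'}$ be the law of $\sigma V_\varepsilon$. Then
$$G_{\sigma'}=V_{\sigma,\sigma'}*G_\sigma,\qquad V_{\sigma,\sigma''}=V_{\sigma,\sigma'}*V_{\sigma',\sigma''}\quad(\sigma'\le\sigma'').$$
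If $J$ is finite, the constant $b$ in (3) only translates $V_\varepsilon$, by $b(e^\varepsilon-1)$.

If $I$ is a neighbourhood of a point $x\in J\cup\{0\}$, then
$$P(V_\varepsilon\in I)\ge c_I\,\varepsilon\quad\text{for small }\varepsilon.\tag{4}$$
For $x=0$ this holds because $V_\varepsilon\to0$ in probability. For $x\in J$, separate from $L$ its jumps in a small closed interval around $x$. With probability at least $c_I\varepsilon$ there is exactly one of them before time $\varepsilon$. The rest of $V_\varepsilon$ is independent of these jumps and tends to 0 in probability.

Let $E=J_r$ if $J$ is finite. Otherwise let $E$ consist of 0 and $r$ points of $J$. Put
$$K=B+A\big(1+\max_{x\in E}|x|\big),\qquad\tau_0=\frac1{2rK}.$$
All bounds below are uniform in $\tau\in[\tau_0/2,\tau_0]$. The maps $y\mapsto\sin\tau y$ and $y\mapsto e^{i\tau y}$ are bi-Lipschitz on $[-K,K]$.

For a signed measure $\omega$, put $|\omega|_\tau=\max_{1\le k\le2r}|\hat\omega(k\tau)|$. Since $\Psi$ is continuous,
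$$|V_{\sigma,\sigma'}-\delta_0|_\tau\le C\varepsilon.\tag{5}$$

The average of $\sum_{k=1}^{2r}|(\hat Q-\hat Q')(k\tau)|^2$ over $\tau\in[\tau_0/2,\tau_0]$ is at most $CD^2$, and $\varphi$ has no zeros. So for any two mixtures with $\sigma\le\sigma'$ we can choose $\tau$ such that
$$|\mu-\mu'*V_{\sigma,\sigma'}|_\tau\le CD(Q,Q').\tag{6}$$

For a probability $\nu$ and $p\le r$, let $\lambda_p(\nu)$ be the smallest eigenvalue of $T_p(\nu)=(\hat\nu((j-k)\tau))_{0\le j,k\le p}$. Equivalently,
$$\lambda_p(\nu)=\min_q\int|q(e^{i\tau y})|^2\,d\nu(y),$$
where $q$ runs over the polynomials of degree at most $p$ whose coefficient vector has Euclidean norm 1. Thus $\lambda_p(\nu)=0$ if $\nu$ has at most $p$ atoms. The function $\lambda_p$ is concave and translation invariant, which gives the first of the inequalities
$$\lambda_p(\nu*\nu')\ge\lambda_p(\nu),\qquad|\lambda_p(\nu)-\lambda_p(\nu')|\le C|\nu-\nu'|_\tau.\tag{7}$$
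The second is the usual perturbation bound for eigenvalues.

### 5.2. Upper bounds

**Lemma 1.** *For $1\le\sigma\le\sigma'\le A$, we have $\lambda_r(V_{\sigma,\sigma'})\ge c\,\varepsilon^N$.*

*Proof.* By (7) the left side is non-decreasing in $\sigma'$, so we may take $\varepsilon$ small. Let $f(y)=q(e^{i\tau\sigma y})$, with $q$ as above and $p=r$. We must show that $\mathrm E|f(V_\varepsilon)|^2\ge c\varepsilon^N$. The derivatives of $f$ up to order $r+1$ are bounded by $C$.

Suppose $J$ is infinite. The $r+1$ points $e^{i\tau\sigma x}$, $x\in E$, are distinct, so $f$ does not vanish on all of $E$. By compactness in $(q,\tau\sigma)$, we have $|f(x)|\ge c$ for some $x\in E$. A similar bound then holds on a neighbourhood of $x$ of fixed size, and (4) concludes.

Suppose $J$ is finite. By translation invariance we may take $b=0$. Select $r+1$ pairs $(x,m)$ with the smallest values of $e$. They satisfy $e(x,m)\le N\le r$, so $x\in E$. Since $e(x,m)$ increases strictly with $m$ while it is finite, the selection contains $(x,m')$ for all $m'<m$ whenever it contains $(x,m)$.

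If $f^{(m)}(x)$ vanished for all selected pairs, $q$ would have $r+1$ zeros counted with multiplicity. By compactness, some selected pair therefore satisfies $|f^{(m)}(x)|\ge c$. If this pair is $(0,0)$, we are done because $V_\varepsilon\to0$ in probability.

Otherwise write $x=x_1+\dots+x_j$ with $x_i\in J$, where

- $j=\ell(x)$ and $\gamma=\varepsilon^{1/2}$ if $a>0$;
- $j=\ell_+(x)$ and $\gamma=\varepsilon$ if $a=0$.

In both cases $\varepsilon^j\gamma^{2m}=\varepsilon^{e(x,m)}$. Let $\Omega$ be the event that the successive jumps of $L$ on $[0,\varepsilon]$ are exactly $x_1,\dots,x_j$. Then $P(\Omega)\ge c\varepsilon^j$. Given $\Omega$, the jump times are $\varepsilon U_1<\dots<\varepsilon U_j$, where the $U_i$ are uniform order statistics.

Given $\Omega$, the variable $\xi=(V_\varepsilon-x)/\gamma$ converges with all its moments as $\varepsilon\to0$. The limit is $\mathcal N(0,a)$ if $a>0$, and $\sum_ix_iU_i$ if $a=0$. Either limit has infinite support. So the Hankel matrix of order $r$ of $\xi$ is bounded below by $c$ times the identity for small $\varepsilon$.

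Taylor's formula gives $f(x+\gamma\xi)=P(\xi)+O(\gamma^{m+1}|\xi|^{m+1})$, where $P$ has degree $m\le r$ and leading coefficient $\gamma^mf^{(m)}(x)/m!$. Hence
$$\mathrm E\big(|f(V_\varepsilon)|^2\mid\Omega\big)^{1/2}\ge c\gamma^m-C\gamma^{m+1}.$$
For small $\varepsilon$ this gives $\mathrm E|f(V_\varepsilon)|^2\ge c\varepsilon^j\gamma^{2m}\ge c\varepsilon^N$. □

The next lemma separates the Gaussian law from all the others. A jump carries mass beyond the extreme atom of $\mu$, where $\mu$ cannot match it. If $G$ is not Gaussian, fix $x_0\in E\cap J$.

**Lemma 2.** *Let $\mu$ have atoms $u_1<\dots<u_p$ in $[-B,B]$, with $p\le r$. Let $\mu'$ be any probability, let $\sigma\le\sigma'$, and put $\eta=|\mu-\mu'*V_{\sigma,\sigma'}|_\tau$. Then*
$$\eta\ge c\,v\min(\varepsilon,v)$$
*in each of the following cases.*

(a) *$G$ is not Gaussian, and $v$ is the total weight of the atoms within $|x_0|/4$ of $u_p$ if $x_0>0$, or of $u_1$ if $x_0<0$.*

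(b) *$a>0$, $p=r$, the gaps of $\mu$ are at least $\Delta\in(0,1]$, and $v=\Delta^{2r-2}$.*

*Proof.* Put $\nu=\mu'*V_{\sigma,\sigma'}$ and
$$f(y)=\prod_{i=1}^p(\sin\tau y-\sin\tau u_i)^2.$$
The function $f$, its translates and $f''$ are trigonometric polynomials in $\tau y$ of degree at most $2r$, with bounded coefficients. Since $\int f\,d\mu=0$, we have $\int f\,d\nu\le C\eta$.

Let $0\le\varepsilon'\le\varepsilon$ be small. Let $V'=V_{\sigma,\sigma e^{\varepsilon'}}$ in case (a), and $V'=\mathcal N(0,a\varepsilon')$ in case (b). In both cases $V'$ is a convolution factor of $V_{\sigma,\sigma'}$. So $\nu=\nu'*V'$ for a probability $\nu'$, and $|\nu'-\mu|_\tau\le\eta+C\varepsilon'$.

In case (a), suppose $x_0>0$, the other sign being symmetric. Let $I=[x_0/2,x_0+1]$. If $z\in\sigma I$ and $u$ is one of the atoms counted in $v$, then $u_p+x_0/4\le u+z\le K$. Hence $f(u+z)\ge c$, and
$$\int f(y+z)\,d\nu'(y)\ge cv-C(\eta+\varepsilon')\qquad(z\in\sigma I).$$
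Moreover $f\ge0$, and $V'(\sigma I)\ge c\varepsilon'$ by (4).

In case (b), we have $f''(u_i)\ge c\Delta^{2r-2}$ for every $i$. So $\int f''d\nu'\ge cv-C(\eta+\varepsilon')$. Taylor's formula and $f\ge0$ give
$$\int f\,d\nu\ge\frac{a\varepsilon'}2\int f''\,d\nu'-C\varepsilon'^2.$$

In both cases we obtain constants $c_1,C_1$ with
$$C\eta\ge\varepsilon'(c_1v-C_1\eta-C_1\varepsilon').$$
If $C_1\eta\ge c_1v/4$, the lemma holds because $v\le1$. Otherwise take $\varepsilon'=\min(\varepsilon,c_2v)$ with $c_2$ small. □

The following inequalities are of the kind established by Wu and Yang (2020). We include a short proof.

**Lemma 3.** *Let $\alpha,\beta$ be probabilities on $[-1,1]$ whose first $2r$ moments differ by at most $\eta$, and let $\alpha$ have at most $r$ atoms.*

(a) *We have $W_1(\alpha,\beta)\le C\eta^{1/(2r)}$.*

(b) *If $\beta$ has at most $r$ atoms, then $W_1(\alpha,\beta)\le C\eta^{1/(2r-1)}$.*

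(c) *If the support of $\alpha$ has diameter at least $\gamma>0$, then $W_1(\alpha,\beta)\le C_\gamma\,\eta^{1/(2r-1)}$.*

*Proof.* Let $z_1,\dots,z_k$, with $k\ge2$, be real nodes at distance at least $s/2$ from a point $t'$. By the residue theorem, the divided difference of $\mathbf 1_{(-\infty,t')}$ at these nodes is
$$\frac1{2\pi}\int_{\mathbb R}\frac{dv}{\prod_j(t'+iv-z_j)}=O(s^{1-k}).\tag{8}$$

Let $t\in[-1,1]$ be at distance $s>0$ from the set of atoms $u_1,\dots,u_p$ of $\alpha$, and let $\chi=\mathbf 1_{(-\infty,t]}$. Let $P$ be the Hermite interpolant of $\chi$ with a double node at each $u_i$. By Newton's formula and (8), its coefficients are $O(s^{1-2r})$. Also, for $y$ outside the nodes,
$$\chi(y)-P(y)=\chi[u_1,u_1,\dots,u_p,u_p,y]\prod_i(y-u_i)^2.$$
Apply (8) with $t'=t+s/2$ if $y\le t$, and with $t'=t-s/2$ otherwise. It bounds this divided difference by $Cs^{-2r}$.

The product $\prod_i(y-u_i)^2$ has integral 0 under $\alpha$, hence at most $C\eta$ under $\beta$. So the distribution functions satisfy
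$$|F_\alpha(t)-F_\beta(t)|\le\min(1,C\eta s^{-2r}).$$
Integrating in $t$ gives (a).

In case (c), some atom is at distance at least $\gamma/2$ from $t$, hence at least $\gamma/4$ from $t'$. Using this for one factor in (8) replaces $Cs^{-2r}$ by $C_\gamma s^{1-2r}$.

In case (b), let $s$ be the distance from $t$ to the union of the two supports, and let $P$ be the Lagrange interpolant on this union. There is no remainder, and the bound is $C\eta s^{1-2r}$. Integration in $t$ concludes in both cases. □

**Proof of Theorem 1.** In (i) and (ii) we may assume $\sigma\le\sigma'$. Put $\nu=\mu'*V_{\sigma,\sigma'}$ and choose $\tau$ as in (6).

(i) Since $\lambda_r(\mu)=0$, Lemma 1, (7) and (6) give $c\varepsilon^N\le\lambda_r(\nu)\le CD$.

(ii) Let $\alpha,\alpha',\beta$ be the images of $\mu,\mu',\nu$ under $y\mapsto\sin\tau y$. Then $W_1(\mu,\mu')\le CW_1(\alpha,\alpha')$. The first $2r$ moments of $\alpha$ and $\beta$ differ by at most $CD$. By (5), those of $\alpha$ and $\alpha'$ differ by at most $C(D+\varepsilon)$.

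If $J$ is infinite, then $\varepsilon\le CD$ by (i). The same holds if $G$ is not Gaussian and the support of $\mu$ has diameter at most $|x_0|/4$, by Lemma 2(a) with $v=1$. In these two cases Lemma 3(b) concludes.

In the remaining cases $J$ is finite, and
$$W_1(\alpha',\beta)\le C\,\mathrm E|V_\varepsilon|\le\begin{cases}C\varepsilon^{1/2}\le CD^{1/(2N)}&\text{if }a>0,\\ C\varepsilon\le CD^{1/N}&\text{if }a=0.\end{cases}$$
If $G$ is Gaussian, this is at most $CD^{1/(2r)}$, and so is $W_1(\alpha,\beta)$ by Lemma 3(a). If $G$ is not Gaussian, it is at most $CD^{1/(2r-1)}$, by Proposition 1(i) and because $D\le2$. The support of $\mu$ then has diameter larger than $|x_0|/4$, so Lemma 3(c) gives the same bound for $W_1(\alpha,\beta)$.

(iii) and (iv). Lagrange interpolation at the $r$ points $e^{i\tau u_i}$ shows that $\max_i|q(e^{i\tau u_i})|\ge c\Delta^{r-1}$ for every normalized $q$ of degree at most $r-1$. Therefore
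$$\lambda_{r-1}(\mu)\ge cw\Delta^{2r-2},\qquad\lambda_{r-1}(\mu')=0.$$

If $\sigma'\le\sigma$, apply (6) with the two mixtures exchanged. With (7) it gives
$$CD\ge\lambda_{r-1}(\mu*V_{\sigma',\sigma})\ge\lambda_{r-1}(\mu)\ge cw\Delta^{2r-2},$$
which implies both claims.

If $\sigma'>\sigma$, then (5)–(7) give $w\Delta^{2r-2}\le C(D+\varepsilon)$. So either $D\ge cw\Delta^{2r-2}$ and we are done, or $\varepsilon\ge cw\Delta^{2r-2}$. In the latter case Lemma 2(a), with $v\ge w$, gives (iii). Lemma 2(b) gives (iv) when $a>0$. When $|J|\ge r$ we have $N=1$, and (iv) follows from (i). □

**Proof of the upper bounds in Theorems 2 and 3.** We have $\mathrm ED(Q_n,Q)^2\le1/n$. The minimum distance estimator is within $2D(Q_n,Q)$ of $Q$. Theorem 1(i), (ii) and Jensen's inequality give the upper bounds in Theorem 2.

Changing one observation changes $D(Q_n,Q)$ by at most $2/n$. By the bounded differences inequality (McDiarmid 1989),
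$$P\{D(Q_n,Q)>l(n)\}\le\exp\{-(n^{1/2}l(n)-1)^2/2\}.$$
Outside this event, $\hat r_n$ is at most the order of $Q$. It equals $r$ if $Q$ has order $r$ and $D(Q,\mathcal M_{r-1})>2l(n)$.

Let $d_n$ be the distance $D$ between $\mathcal M_r(w,\Delta)$ and $\mathcal M_{r-1}$. Taking $l(n)=d_n/3$, we see that $\mathcal R_n\to0$ as soon as $n^{1/2}d_n\to\infty$. Theorem 1(iii) and (iv) give this in every case except the Gaussian gap. In that case, some atom of $\mu$ is at distance at least $\Delta/2$ from all atoms of $\mu'$. So $W_1(\mu,\mu')\ge w\Delta/2$, and Theorem 1(ii) applies. □

**Proof of Proposition 2.** Take $\tau=\tau_0$, computed with $B=1$. Let $T(s)$ be the matrix of Section 4.1 with $Q$ in place of $Q_n$, and let $\Lambda(s)$ be its smallest eigenvalue. Then $\Lambda(\sigma)=0$. For $s<\sigma$, we have $\Lambda(s)=\lambda_r(\mu*V_{s,\sigma})\ge\lambda_r(V_{s,\sigma})$.

For $s>\sigma$, put $\Lambda=\Lambda(s)$ and $v=\lambda_r(V_{\sigma,s})\in(0,1]$. By Schur's theorem, the entrywise product
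$$(T(s)-\Lambda I)\circ(T_r(V_{\sigma,s})-vI)=T_r(\mu)-(\Lambda+v-\Lambda v)I$$
is positive semi-definite. Since $T_r(\mu)$ is singular, $\Lambda(1-v)\le-v$, and so $\Lambda\le-v$.

Lemma 1 now gives $|\Lambda(s)|\ge c|s-\sigma|^N$ on $[1,A]$, wherever the atoms lie. Hence
$$c|\tilde\sigma_n-\sigma|^N\le2\sup_s|\Lambda_n(s)-\Lambda(s)|\le C|Q_n-Q|_\tau.$$
The right side has expectation at most $Cn^{-1/2}$. □

### 5.3. Lower bounds

We now assume (R). When $J$ is finite we take $b=0$ in (3), and return to general $b$ at the end.

**Lemma 4.** *Let $J$ be finite. If $a=0$ and all elements of $J$ have the same sign, then (2) holds with $H$ the closed half-line of that sign. Otherwise (2) holds with $H=\mathbb R$.*

*Proof.* If $a>0$, write $g=g_0*G'$, with $g_0$ a Gaussian density. By the Cauchy–Schwarz inequality,
$$\frac{g^{(j)}(y-x)^2}{g(y)}\le\int\frac{g_0^{(j)}(y-x-z)^2}{g_0(y-z)}\,dG'(z).$$
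Integration in $y$ gives (2).

Let $a=0$. By symmetry we may suppose that $J$ has a positive element $x_1$. From (1), $|\varphi(t)|=O(|t|^{-\theta})$, so $g$ has bounded continuous derivatives up to order $4r$. All moments of $G$ are finite. Fourier inversion of $\varphi'(t)=\Psi(t)\varphi(t)/t$ gives
$$y\,g(y)=\sum_{x\in J}\rho\{x\}\int_0^xg(y-u)\,du.\tag{9}$$
Differentiating $j+1$ times gives
$$y\,g^{(j+1)}(y)=(\theta-1-j)\,g^{(j)}(y)-\sum_{x\in J}\rho\{x\}\,g^{(j)}(y-x).\tag{10}$$

Every law in $\mathscr L$ is unimodal (Yamazato 1978). By (3), the support of $G$ is $H$. So $g$ is positive in the interior of $H$, and the integrand in (2) is bounded on compact subsets of that interior, uniformly in $x$.

For large $y$ the density is non-increasing, and (9) gives $y\,g(y)\ge c\,g(y-x_1/2)-Cg(y)$. Iterating, for each $R$ there is $C_R$ such that
$$\sup_{|x|\le R}g(y-x)\le C_R\,y^{C_R}g(y)\qquad\text{for large }y.$$
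By induction with (10), a bound of the same form holds for $|g^{(j)}(y-x)|$, $j\le2r$. Since all moments are finite, the integral in (2) is uniformly bounded near $+\infty$. If $J$ has a negative element, the same argument applies near $-\infty$.

It remains to treat $y$ near 0 when $J\subset(0,\infty)$. Then $g$ vanishes on $(-\infty,0]$, and (10) gives $g(y)=cy^{\theta-1}$ on $(0,\min J)$. For $x\ge0$ the integrand in (2) is at most $Cy^{\theta-1-2j}$ on this interval, and this is bounded. □

From now on $H$ is the set given by Lemma 4 or by (R). For finite positive measures with densities $q,q'$, let $h$ be the Hellinger distance, $h^2=\int(\sqrt q-\sqrt{q'})^2$. Since $h^2\le\int|q-q'|$, deleting a mass $m$ from a mixing measure changes the mixture by at most $m^{1/2}$ in this distance.

**Lemma 5.** *Fix $R,c_0>0$. Let $\mu$ be a probability with an atom of weight at least $c_0$, located at 0, or anywhere in $[-R,R]$ if $H=\mathbb R$. Let $\nu$ be a finite positive measure such that $\mu-\nu$ is a finite sum $\sum_i\omega_i$. Suppose that $\omega_i$ is carried by $H\cap[-R,R]$ and annihilates the polynomials of degree less than $j_i$, where $0\le j_i\le2r$. Then, for any points $x_i\in H\cap[-R,R]$,*
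$$h(\mu*G,\nu*G)\le C_{R,c_0}\sum_i\int|y-x_i|^{j_i}\,d|\omega_i|(y).$$

*Proof.* Let $u$ be the atom, and put $\|f\|^2=\int f(y)^2/g(y-u)\,dy$. Since $\mu*g\ge c_0\,g(\cdot-u)$, we have
$$h(\mu*G,\nu*G)\le c_0^{-1/2}\sum_i\|\omega_i*g\|.$$
Expand $z\mapsto g(\cdot-z)$ around $x_i$, with an integral remainder of order $j_i$. The measure $\omega_i$ annihilates the polynomial part. Minkowski's inequality and (2) bound the remainder. When $j_i=0$, they apply directly. □

The main construction shows that $r$ populations can imitate a single wider one to order $\varepsilon^N$.

**Lemma 6.** *Let $J$ be finite. For small $\varepsilon$ there is a probability $\mu_\varepsilon$, with at most $r$ atoms in a fixed bounded set, such that*
$$h(\mu_\varepsilon*G,\ G_{e^\varepsilon})\le C\varepsilon^N.$$
*If $G$ is Gaussian, then $\mu_\varepsilon$ has $r$ atoms, weights at least $c$ and gaps at least $c\varepsilon^{1/2}$.*

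*Proof.* Choose disjoint intervals $I_x=[x-\gamma,x+\gamma]$, $x\in J_{2N}$, with $\gamma>0$ fixed. Let $\nu_x$ be the restriction of $V_\varepsilon$ to $I_x$, and let $\nu=\sum_x\nu_x$.

Outside an event of probability $O(\varepsilon^{2N})$, the process $L$ has at most $2N$ jumps before time $\varepsilon$, and the Gaussian part of $V_\varepsilon$ is at most $\gamma/2$ in absolute value. Then $V_\varepsilon\in I_x$, where $x$ is the sum of the jumps. So $V_\varepsilon-\nu$ has mass $O(\varepsilon^{2N})$, and
$$h(\nu*G,G_{e^\varepsilon})\le C\varepsilon^N.\tag{11}$$

A given sequence of $j\le2N$ jumps with sum $x$ has probability $O(\varepsilon^j)$. Given this sequence, the moment of order $2m$ of $V_\varepsilon-x$ is $O(\varepsilon^m)$ if $a>0$, and $O(\varepsilon^{2m})$ if $a=0$. It is zero if $a=0$, $j=0$ and $m\ge1$. Therefore, with $\varepsilon^\infty=0$,
$$\int|y-x|^{2m}\,d\nu_x(y)\le C\big(\varepsilon^{e(x,m)}+\varepsilon^{2N}\big),\qquad0\le m\le r.\tag{12}$$

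Let $m_x$ be the number of integers $m\ge0$ with $e(x,m)<N$. Then $e(x,m_x)\ge N$ and $m_0\ge1$. By the minimality of $N$, we have $\sum_xm_x\le r$.

If $m_x=0$, put $\alpha_x=0$. Otherwise let $\alpha_x$ be the $m_x$-point Gauss quadrature of $\nu_x$, or $\nu_x$ itself if its support has at most $m_x$ points. Recall that $\alpha_x$ is positive, is carried by the convex hull of the support of $\nu_x$, and has the same moments as $\nu_x$ up to order $2m_x-1$. It gives $(y-x)^{2m_x}$ an integral no larger than $\nu_x$ does, the difference being the $\nu_x$-integral of the squared node polynomial. By (12), in all cases,
$$\int|y-x|^{2m_x}\,d|\alpha_x-\nu_x|(y)\le C\varepsilon^N.$$

The measure $\sum_x\alpha_x$ has mass $1-O(\varepsilon^N)$. Add the missing mass to the heaviest atom of $\alpha_0$, and call the result $\mu_\varepsilon$. This atom has weight at least $1/(2r)$ for small $\varepsilon$. If $H$ is a half-line, then $V_\varepsilon$ is carried by $H$ and $\nu_0$ is a point mass at 0, so the atom is at 0.

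Apply Lemma 5 to the terms $\alpha_x-\nu_x$, with $j=2m_x$, and to the added mass, with $j=0$. It gives $h(\mu_\varepsilon*G,\nu*G)\le C\varepsilon^N$. Together with (11), this proves the first claim.

If $G$ is Gaussian, then $m_0=r$. After rescaling by $\varepsilon^{-1/2}$, the moments of $\nu_0$ converge to those of $\mathcal N(0,a)$. So the rescaled nodes and the weights converge to those of the $r$-point Gauss–Hermite rule. □

**Proof of the lower bounds in Theorems 2 and 3.** The total variation distance between $Q^{\otimes n}$ and $Q'^{\otimes n}$ is at most $n^{1/2}h(Q,Q')$. We use Le Cam's two-point argument in two forms. If $h\le n^{-1/2}/2$, the minimax risk for a parameter is at least a constant times the distance between its two values. If $Q\in\mathcal M_r(w,\Delta)$, $Q'\in\mathcal M_{r-1}$ and $h=o(n^{-1/2})$, then $\mathcal R_n\to1$. By reflection we may suppose that $H\supset[0,\infty)$.

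*The scale.* If $J$ is finite, use Lemma 6 with $\varepsilon=cn^{-1/(2N)}$. If $J$ is infinite, (R) makes the Fisher information for scale finite. So $h(G,G_{e^\varepsilon})\le C\varepsilon$, and we take $\varepsilon=cn^{-1/2}$.

*The mixing distribution and the gap, Gaussian case.* The two mixtures in Lemma 6 have orders $r$ and 1, and $h\le C\varepsilon^r$. The gaps of $\mu_\varepsilon$ and the distance $W_1(\mu_\varepsilon,\delta_0)$ are at least $c\varepsilon^{1/2}$. This gives both bounds $n^{-1/(4r)}$.

*The mixing distribution and the gap, other cases.* We keep $\sigma=1$ and match moments, as in the known-scale problem. For small $t>0$, let $\mu^+$ and $\mu^-$ be the sums of $2^{1-k}\binom kj\delta_{jt}$ over even and over odd $j\in\{0,\dots,k\}$. These are probabilities, and their difference annihilates the polynomials of degree less than $k$. By Lemma 5,
$$h(\mu^+*G,\mu^-*G)\le Ct^k.$$
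For $k=2r-1$, both have $r$ atoms and $W_1(\mu^+,\mu^-)\ge t$. This gives $n^{-1/(4r-2)}$. For $k=2r-2$, they have $r$ and $r-1$ atoms, and $\mu^+$ has gaps $2t$ and weights at least $2^{3-2r}$. This gives $n^{-1/(4r-4)}$.

*The weight, general bound.* By Lemma 5, the mixtures with scale 1 and mixing distributions $\delta_0$ and $\{1-(r-1)w\}\delta_0+w\sum_{j=1}^{r-1}\delta_j$ are at distance $O(w)$. This gives $n^{-1/2}$.

*The weight, when $a=0$ and $|J|<r$.* Here $J\ne\emptyset$. Let $\zeta$ be a sum of $r-1-|J|$ unit masses at distinct fixed points of $H\setminus(J\cup\{0\})$. Put
$$\mu'=\delta_0+\varepsilon\{\zeta-\zeta(\mathbb R)\delta_0\},\qquad\mu=\mu'+\varepsilon(\rho-\theta\delta_0).$$
For small $\varepsilon$, the measure $\mu'$ has $r-|J|<r$ atoms. The measure $\mu$ has $r$ atoms at fixed locations, with weights at least $c\varepsilon$.

Delete from $V_\varepsilon$ the part coming from four or more jumps, which has mass $O(\varepsilon^4)$. Let $\nu$ be the convolution of the rest with $\mu'$. Separating the terms with no jump and with one jump, we get
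$$\nu-\mu=\varepsilon\sum_{x\in J}\rho\{x\}(\beta_x-\delta_x)+\omega.$$
Here $\beta_x$ is the law of $xe^{\varepsilon U}$, with $U$ uniform on $[0,1]$. The measure $\omega$ is carried by a fixed bounded subset of $H$ and has total variation $O(\varepsilon^2)$.

Apply Lemma 5 with $j=1$ for the terms of the sum and $j=0$ for $\omega$. After restoring the deleted mass we obtain
$$h(\mu*G,\ \mu'*G_{e^\varepsilon})\le C\varepsilon^2.$$
With $\varepsilon$ a constant multiple of $w$, this gives $n^{-1/4}$.

Finally, suppose that $b\ne0$ in (3). Translate each mixing distribution above by $-b\sigma$, where $\sigma$ is the scale attached to it. The mixtures, orders, weights and gaps are unchanged. The distance $W_1$ matters for a pair with different scales only in the Gaussian case, where it changes by $O(\varepsilon)=o(\varepsilon^{1/2})$. All atoms used lie in a bounded set that depends only on $G$, $r$ and $A$, hence in $[-B,B]$ when $B$ is large enough. □
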